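# Causal Bayesian Optimization with Noisy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

How much is a causal graph worth to an optimizer that can measure its variables only approximately? Model-based causal Bayesian optimization can improve exponentially on black-box search, but its guarantees require each mechanism's inputs to be observed exactly. We determine what remains of this improvement when all $m$ variables are read through Gaussian sensors with noise level $\tau$. For $\nu$-smooth mechanisms, bounded in-degree and a logarithmic signal-to-noise ratio, the worst-case number of rounds needed for small average regret is
$$\exp\Big(\tilde\Theta\big(1+(\tau^{2\nu}m)^{1/(\nu+1)}\big)\Big).$$
Any fixed sensor noise therefore makes a polynomial problem superpolynomial, although the graph still lowers the cost far below $2^m$. The upper bound learns a coarse system model and turns it into a kernel on interventions. The lower bound hides a combination lock below the resolution of the sensors. Superpolynomial hardness also holds for Matérn mechanisms, whereas squared exponential mechanisms need only polynomially many rounds at any depth.

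## 1 Introduction

Bayesian optimization (BO) is a standard approach to optimizing expensive systems, but its cost grows exponentially with the number of inputs. Causal BO (CBO) uses a known causal graph to reduce this cost (Aglietti et al., 2020). Sussex et al. (2023) made the benefit precise. Their algorithm MCBO learns each mechanism separately, and on shallow, sparse graphs its regret bound improves exponentially on that of standard BO.

The noise in their model is *process noise*: it changes a variable, and the agent and the variable's children then see the same value. *Measurement noise* is different. In their agronomy example, the crop responds to the nitrogen in the soil, while the agronomist sees the result of a soil test. Each mechanism must then be learned from inputs that it never received.

This paper shows that smoothness decides how much of the advantage survives. Resolving a mechanism at scale $h$ through the sensors takes about $\exp(\tau^2/h^2)$ rounds. Below that scale, each mechanism has unresolved variation of size $h^\nu$, amounting to $mh^{2\nu}$ nats over the graph. We prove that handling this remainder costs about $\exp(mh^{2\nu})$ rounds, and that no algorithm beats the balance of these two costs.

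| Mechanisms | Rounds, exact sensors | Rounds, fixed $\tau>0$ |
|---|---|---|
| $\nu$-Hölder, $\nu\ge1$ | $\mathrm{poly}(m)$ | $\exp(\tilde\Theta(m^{1/(\nu+1)}))$ |
| Matérn-$\nu$, $\nu>1$ | $\mathrm{poly}(m)$ | between $\exp(m^{1/(\nu+7/2)-o(1)})$ and $\exp(m^{1/(\nu+1)+o(1)})$ |
| Squared exponential | $\mathrm{poly}(m)$ | $\mathrm{poly}(m)$ |

**Contributions**

- We give an algorithm for CBO with noisy measurements whose cost is subexponential in $m$ on every graph of bounded in-degree.
- We prove a lower bound that matches in both $m$ and $\tau$, up to logarithmic factors in the exponent. It needs only in-degree three and logarithmic depth.
- We show that optimism with a corrected loss has polynomial cost for squared exponential mechanisms. This separates the two standard kernel families of BO.

## 2 Background and Problem Statement

**Structural causal models.** A known directed acyclic graph has scalar nodes $1,\dots,m$ in topological order, with $m\ge2$. Node $m$ is the reward. Node $i$ has a parent set $pa_i$ of size at most $K$, and $z_i=x_{pa_i}$ denotes the parents' values.

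**Interventions.** We use the soft interventions of Sussex et al. (2023). Node $i$ has an action set $\mathcal A_i$ containing a null action $0$. The feasible set $\mathcal A$ is $\prod_i\mathcal A_i$, optionally with a positive limit on the number of non-null coordinates.

**Problem statement.** In each round the agent selects $a\in\mathcal A$, and the system generates
$$x_i=f_i(z_i,a_i)+\omega_i,\qquad o_i=x_i+\tau\xi_i,\qquad i=1,\dots,m. \tag{1}$$
The $\omega_i$ and $\xi_i$ are fresh independent standard Gaussians. The mechanisms $f_i$ are unknown, and $\tau\in[0,1]$ is known. The agent observes only $o_1,\dots,o_m$.

**Performance metric.** Let $V_f(a)=\mathbb E[x_m\mid a]$, abbreviated $V(a)$. The cumulative regret of actions $a^1,\dots,a^T$ is $R_T=\sum_{t\le T}(\sup_aV(a)-V(a^t))$. We ask how large $T$ must be to guarantee $\mathbb E R_T\le\epsilon T$, for $\epsilon\in(0,1/2]$.

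**Regularity assumptions.** Fix $\nu\ge1$, $q\ge1$ and $B\ge2$. Since process noise has unit variance, $B$ acts as a signal-to-noise ratio.

**Assumption 1** (*Actions*). Each $\mathcal A_i$ has a known feature map $\Phi_i$ into the unit ball of a Hilbert space. For every $\eta\in(0,1]$, the set $\Phi_i(\mathcal A_i)$ has an $\eta$-net of at most $(2/\eta)^q$ of its points.

**Assumption 2** (*Smoothness*). We have $f_i(z,a)=\langle g_i(z),\Phi_i(a)\rangle$. With $r=\lceil\nu\rceil-1$, the partial derivatives of $g_i$ of orders $0,\dots,r$ have norm at most $B$ on $\mathbb R^{pa_i}$. Those of order $r$ are $(\nu-r)$-Hölder with constant $B$.

For action sets of bounded size, this says that each $f_i(\cdot,a)$ is $\nu$-Hölder. It also covers the usual reproducing kernel Hilbert spaces (RKHSs) with actions in a cube, up to a constant factor in $B$. The squared exponential kernel satisfies it for every $\nu$. The Matérn-$\nu$ RKHS on $\mathbb R^{p+p'}$ is the Sobolev space of order $\nu+(p+p')/2$. It embeds in the tensor product of the spaces of orders $\nu-\eta+p/2$ and $\eta+p'/2$, for small $\eta>0$. By Sobolev embedding, it satisfies Assumption 2 for every smoothness below $\nu$.

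Throughout, $C$ and $c$ are positive constants depending only on $K,\nu,q$ and, where relevant, a fixed kernel lengthscale.

### 2.1 Related Work

The closest work is Sussex et al. (2023). Its approach has been extended to adversaries (Sussex et al., 2024) and kernel ensembles (Zhang and Lu, 2026). Yan et al. (2024) treat general function classes, and Li and Scarlett (2024) analyze the noiseless function networks of Astudillo and Frazier (2021). All of these observe parents exactly. Xu et al. (2023) allow noisy outputs but evaluate each mechanism separately at a known input. Oliveira et al. (2019) study uncertain inputs to a single function. Huang et al. (2026) survey CBO. We know of no earlier result on how measurement noise changes the dependence on graph size.

Model (1) is a partially observed decision problem. Such problems contain combination locks in general (Krishnamurthy et al., 2016), and become tractable under observability conditions (Jin et al., 2020; Liu et al., 2023). Those conditions fail here because Gaussian convolution has no bounded inverse.

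Fan and Truong (1993) showed that regression with Gaussian input errors has logarithmic rates. Our first stage is a variant of local polynomial deconvolution (Delaigle et al., 2009), with a window following Ingham (1934). Our random quadrature was suggested by the multishift couplings of Wilson (2000). The last stage uses maximum variance sampling (Vakili et al., 2021a) and the information gain decomposition of Vakili et al. (2021b).

The ring of masked bits in our lower bound comes from secure computation (Chaum, 1988; Feige et al., 1994). Theorem 3 combines corrected losses (Nakamura, 1990), a Gaussian simulation lemma like that of Kakade et al. (2020), and a counting argument in the spirit of Russo and Van Roy (2013).

## 3 Algorithm

Algorithm 1 uses the intermediate measurements to build a kernel, and then runs black-box BO with that kernel. For a sufficiently large constant $L_0$, set
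$$H=\max\{1,(\tau^{2\nu}m)^{1/(\nu+1)}\},\qquad L=\lceil L_0+B^2+\log(m/\epsilon)\rceil,$$
$$h=(H/m)^{1/(2\nu)},\qquad \rho=L^{K+2}\sqrt H. \tag{2}$$
Then $h\le1$, $mh^{2\nu}=H$ and $\tau^2/h^2\le H$.

Let $\mathcal A_i'$ consist of $0$ and an $\epsilon/(16B^2\sqrt m)$-net from Assumption 1. Put $\mathcal A'=\mathcal A\cap\prod_i\mathcal A_i'$ and $A=\max_i|\mathcal A_i'|\le(mB/\epsilon)^C$.

**Statistical model.** The first stage estimates each mechanism at resolution $h$ (Lemma 3). It returns functions $\hat f_i$ and unit vectors $\psi_i(a)\in\mathbb R^{2A+1}$ such that, with high probability,
$$f_i(z,a)=\hat f_i(z,a)+\langle r_i(z),\psi_i(a)\rangle,\qquad \|r_i(z)\|\le\delta:=CBh^\nu, \tag{3}$$
for $z\in[-\rho,\rho]^{pa_i}$ and $a\in\mathcal A_i'$. The residuals $r_i$ are unknown. Together they can change the reward by a constant, so we cannot simply plan with $\hat f$.

**A kernel on interventions.** We simulate $\hat f$ with randomness shared by all actions. Independently for each node $i$, draw $n_0=2L^2+1$ points $x_{i,j}$ with weights $c_{i,j}$:

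- For $0\le j<2L^2$, take $x_{i,j}=-L+(j+\upsilon_i)/L$ with weight $1/L$, where $\upsilon_i$ is uniform on $[0,1)$.
- Draw the last point uniformly from $\{L<|x|\le\rho\}$, with weight $2(\rho-L)$.

Call these points $\mathcal X$. An index vector $\mathbf j$ selects one point per node, and hence parent values $z_i(\mathbf j)$. For each node and each tuple of parent indices, draw an independent standard Gaussian $G_{i,\mathbf j_{pa_i}}\in\mathbb R^{2A+1}$. With $\bar\phi$ the $N(0,1/2)$ density, define
$$\mu_i(\mathbf j)=\hat f_i(z_i(\mathbf j),a_i)+\tfrac1{\sqrt2}\langle G_{i,\mathbf j_{pa_i}},\psi_i(a_i)\rangle,$$
$$Q_a=\sum_{\mathbf j}x_{m,j_m}\prod_{i=1}^m c_{i,j_i}\,\bar\phi\big(x_{i,j_i}-\mu_i(\mathbf j)\big). \tag{4}$$
We regard $Q_a$ as an element of $L^2(\mathcal X,G)$. Let $\Pi$ project onto the known finite-dimensional subspace $\mathcal U$ of Lemma 5, and let $\kappa=2mn_0^K\delta^2$. The kernel is
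$$\hat k(a,a')=e^{\kappa}\langle\Pi Q_a,\Pi Q_{a'}\rangle+e^{-12L}\langle\Pi^\perp Q_a,\Pi^\perp Q_{a'}\rangle. \tag{5}$$

> **Algorithm 1** (CBO with a learned action kernel)
> 1. For each $i$ and $a\in\mathcal A_i'$, repeatedly play $a$ at node $i$ and $0$ elsewhere. Compute $\hat f$ as in Lemma 3.
> 2. Form a Gaussian process on $\mathcal A'$ with kernel (5) and noise variance $1$.
> 3. For $n=\lceil\exp(L^{2K+3}H)\rceil$ rounds, play an action of largest posterior variance and record $o_m$.
> 4. In all remaining rounds, play a maximizer of the posterior mean.

Algorithm 2 is meant for smoother mechanisms and stays closer to MCBO. Appendix A.4 gives its loss estimates and parameters.

> **Algorithm 2** (Optimism with a corrected loss). Start with all models satisfying the assumptions. In each phase:
> 1. Choose $a\in\mathcal A'$ and a surviving model $\tilde f$ that maximize $V_{\tilde f}(a)$ to within $\epsilon/8$.
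> 2. Play $a$ throughout the phase. Estimate each model's squared loss at each node, correcting for sensor noise.
> 3. Discard models whose estimated loss at some node exceeds the infimum over the original class by more than $2\zeta$.

Both algorithms assume unlimited computation.

## 4 Theoretical Analysis

**Theorem 1** (*Upper bound*). Under Assumptions 1 and 2, on every graph of in-degree at most $K$, Algorithm 1 satisfies $\mathbb E R_T\le\epsilon T$ whenever
$$\log T\ \ge\ \big(B\log(m/\epsilon)\big)^{C}\,H.$$

The depth of the graph does not appear. The dependence on $1/\epsilon$ is quasi-polynomial, despite the logarithmic rates of Gaussian deconvolution. By comparison, making $\hat f$ accurate enough for Lemma 1 to justify planning with it requires $mh^{2\nu}\lesssim\epsilon^2$. That would put $\tau^2(m/\epsilon^2)^{1/\nu}$ in the exponent.

**Theorem 2** (*Lower bound*). Let $\tau\in(0,1]$. There is a graph with $m$ nodes, in-degree at most $3$ and depth at most $C\log m$ with the following property. For every algorithm and every
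$$T\le\tfrac1{64}\exp\Big(c\,\big(\tau^{2\nu}m/\log^2m\big)^{1/(\nu+1)}\Big), \tag{6}$$
some model satisfying Assumptions 1 and 2 with $B=C\log m$ has $\mathbb E R_T\ge T/2$. The same holds for mechanisms of Matérn-$\nu$ RKHS norm at most $C\log^2m$, with $\nu+5/2$ in place of $\nu$ in (6).

Let $T^\star$ be the least horizon from which $\mathbb E R_T\le\epsilon T$ can be guaranteed under Assumptions 1 and 2 on all $m$-node graphs of in-degree at most $K$. The two theorems give the main result.

**Corollary 1.** Let $K\ge3$, $C\log m\le B\le\mathrm{polylog}(m)$ and $1/\mathrm{poly}(m)\le\epsilon\le1/4$. Then
$$\frac{H}{\mathrm{polylog}(m)}-5\ \le\ \log T^\star\ \le\ H\cdot\mathrm{polylog}(m).$$

In particular, the cost is quasi-polynomial exactly when $\tau\le m^{-1/(2\nu)}\,\mathrm{polylog}(m)$. Larger systems need more accurate sensors.

Each node in the hard family has at most two candidate mechanisms. They lie in the RKHS of a kernel of rank at most two, whose information gain is $\gamma_T=O(\log T)$. Hence, for fixed $\tau>0$ and graph depth $N$, no regret bound of the form $(mB\gamma_T)^{O(N)}\sqrt T$ can hold. Information gain and depth, which control the MCBO guarantee, no longer control regret.

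What helps instead is fast spectral decay.

**Assumption 3** (*Stationary kernels*). Every $f_i(\cdot,a)$ has norm at most $B$ in the RKHS of a known kernel $\int e^{\mathrm i\langle s,z-z'\rangle}dS_i(s)$, where $S_i$ is a probability measure.

**Theorem 3** (*Smooth kernels and exact sensors*). Suppose Assumptions 1–3 hold, and $S_i(\|s\|>W)\le(\epsilon/mB)^C$ for all $i$. Then Algorithm 2 satisfies $\mathbb E R_T\le\epsilon T$ whenever
$$T\ge(mB/\epsilon)^{C}\,e^{4\tau^2W^2}.$$
If $\tau=0$, then $T\ge(mB/\epsilon)^C$ suffices without Assumption 3.

The squared exponential kernel has a Gaussian spectral measure. We can therefore take $W^2=C\log(mB/\epsilon)$, and the horizon is polynomial.

## 5 Conclusion

With noisy measurements, the worst-case cost of CBO is stretched exponential in the size of the graph, with exponent $1/(\nu+1)$. It is attained by using a learned system model as a kernel for black-box optimization. Polynomial cost survives for squared exponential mechanisms and fails for Matérn mechanisms.

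The results concern soft interventions and known Gaussian noise. The exponent is sharp for Hölder classes, while a gap remains for Matérn RKHS balls. The lower bound uses a logarithmic signal-to-noise ratio and nodes with many children. We leave open the rates for constant $B$ and for bounded out-degree.

## A Appendix

We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for Euclidean and Hilbert norms, and $\phi$ for the standard normal density. Assumption 2 implies that $|f_i|\le B$ and that $f_i$ is $CB$-Lipschitz in $z$.

The constants in Appendix A.2 do not depend on $L_0$, so $L$ may be assumed larger than any of them. We repeatedly use $B^2\le L$, $A\le e^{CL}$ and $\max\{mB/\epsilon,\rho,1/h\}\le e^L$.

### A.1 Comparing Two Models

**Lemma 1.** For models $f,\tilde f$ bounded by $B$ and actions $a,\tilde a$,
$$|V_f(a)-V_{\tilde f}(\tilde a)|\le2B\sqrt\Delta,\qquad \Delta=\sum_i\mathbb E_{f,a}\big(f_i(z_i,a_i)-\tilde f_i(z_i,\tilde a_i)\big)^2.$$

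*Proof.* By the chain rule, the KL divergence between the two laws of $x$ is $\Delta/2$. By Pinsker's inequality, their total variation distance is at most $\sqrt\Delta/2$. In $V_f(a)=\mathbb E f_m(z_m,a_m)$, changing the integrand costs at most $\sqrt\Delta$. Changing the law then costs at most $B\sqrt\Delta$. ∎

Rounding the non-null coordinates of an action to the nets preserves feasibility. Lemma 1 therefore gives
$$\max_{\mathcal A'}V\ge\sup_{\mathcal A}V-\epsilon/8. \tag{7}$$

### A.2 Proof of Theorem 1

Lemmas 2 and 3 construct the coarse model. Lemma 4 writes the reward as an inner product of $Q_a$ with a single unknown vector that does not depend on $a$. Lemma 5 shows that this vector is close to a known subspace.

#### A.2.1 The coarse model

Let $\operatorname{sinc}t=\sin(t)/t$ and $w_J(t)=\prod_{l=1}^J\operatorname{sinc}^2(t/l)$.

**Lemma 2.** We have $w_J\ge0.4$ on $[-1,1]$, and $0\le w_J(t)\le\min\{1,\ e^{2-|t|/2}+e^{-2J}\}$. For integers $0\le n\le J$, the function $t^nw_J(t)$ is the Fourier transform of a complex measure with total variation at most $n!$, supported in $|s|\le2(1+\log J)$.

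*Proof.* Since $\operatorname{sinc}^2t\ge1-t^2/3$, the product is at least $1-\pi^2/18$ on $[-1,1]$. Each factor with $l\le|t|/e$ is at most $e^{-2}$, which gives the upper bound.

The function $\operatorname{sinc}(t/l)$ is the transform of the uniform law on $[-1/l,1/l]$. The function $t\operatorname{sinc}(t/l)=l\sin(t/l)$ is the transform of a measure of total variation $l$ on the same interval. Absorb one power of $t$ into a factor for each $l\le n$, and convolve. ∎

**Lemma 3.** Cover each box $[-\rho,\rho]^{pa_i}$ by a grid of disjoint cubes of side $h$. Using at most $\exp(L^{2K+11}H)$ rounds, one can compute $\hat f$ such that, with probability at least $1-e^{-2L}$, equation (3) holds and each $r_i$ is $CB/h$-Lipschitz on each cube.

*Proof.* Fix a non-root node $i$, and let $U$ be the set of its parents and grandparents. Play $a\in\mathcal A_i'$ at $i$ and $0$ elsewhere. The density $p$ of $x_U$ does not depend on $a$.

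*Step 1: the density varies slowly.* Integrating out the other nodes gives
$$p(x_U)=\prod_{j\in pa_i}\phi\big(x_j-f_j(z_j,0)\big)\cdot\mathbb E_{do(x_U)}\prod_{j\in U\setminus pa_i}\phi\big(x_j-f_j(z_j,0)\big).$$
The first product is a function of $x_U$ alone, because $U$ includes the grandparents.

Let $v\in\mathbb R^U$ satisfy $|v_j|\le\rho+1$ on $pa_i$ and $v_j=0$ elsewhere. Let $p_v\ge e^{-C\rho^2}$ be the first product at $v$. Its arguments are $CB$-Lipschitz in $x_U$ and have size at most $2\rho$ at $v$. The expectation is at most $1$ everywhere, and at least $e^{-CB^2}$ within distance $1$ of $v$. Hence
$$p(v+u)\le p_ve^{CB\rho|u|}\ \text{ for all }u,\qquad p(v+u)\ge p_ve^{-CB^2}\ \text{ for }|u|\le\tfrac1{B\rho}. \tag{8}$$

*Step 2: localization.* Put $b=\min\{h,1/\rho\}/L^2$, $J=\lceil\rho^3\rceil$ and $w(u)=\prod_{j\in U}w_J(u_j/b)$. Let $Z_v=\mathbb E\,w(x_U-v)$, and let $\pi_v$ be the law with density $w(x-v)p(x)/Z_v$. Lemma 2 and (8) give
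$$Z_v\ge b^{|U|}p_ve^{-CB^2}\ge e^{-C\rho^2}.$$
Since $CB\rho\le1/(4b)$, the density of $\pi_v$ at $v+u$ is at most
$$e^{C_1B^2}b^{-|U|}e^{-|u|/(4b)}+e^{-2J}p(v+u)/Z_v.$$

Let $1\le n\le K\lceil\nu\rceil$. On $|u|\ge8C_1B^2b$, the first term is at most $b^{-|U|}e^{-|u|/(8b)}$, so it contributes at most $Cb^n$ to the $n$th moment of $|u|$. The second contributes at most $e^{-2\rho^3+C\rho^2}(C\rho)^n\le b^n$. Thus
$$\Big(\int|x-v|^n\,d\pi_v\Big)^{1/n}\le CB^2b\le Ch/L. \tag{9}$$

*Step 3: interpolation.* In a given cube, take the regular grid with $\lceil\nu\rceil+1$ points per axis. Extend its points $v$ by zeros to $\mathbb R^U$. Let $\ell_v(z)$ be the tensor Lagrange basis, and let $M_{vv'}=\int\ell_{v'}d\pi_v$. Expanding $\ell_{v'}$ around $v$ and applying (9) gives $\|M-I\|_{\infty\to\infty}\le C/L\le1/2$. Define
$$\mathcal Sg=\sum_{v,v'}\ell_{v'}\,(M^{-1})_{v'v}\int g\,d\pi_v.$$

This linear operator fixes every polynomial of degree less than $\nu$. The Taylor remainder of $g_i$ at the cube's centre $z_0$ has norm at most $CB|z-z_0|^\nu$. By (9), $\|g_i-\mathcal Sg_i\|\le CBh^\nu$ on the cube. Also, $\mathcal Sg_i$ is $CB/h$-Lipschitz there, and $\mathcal Sf_i(\cdot,a)=\langle\mathcal Sg_i,\Phi_i(a)\rangle$.

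*Step 4: deconvolution.* The polynomial $\mathcal Sf_i(\cdot,a)$ is determined by expectations $\mathbb E F(x_U)$ and $\mathbb E[f_i(z_i,a)F(x_U)]$, where $F$ is $w(\cdot-v)$ or $\ell_{v'}w(\cdot-v)$. Since $b\le h$, each $\ell_{v'}(v+u)$ is a polynomial in $u/b$ with coefficients bounded by $C$. By Lemma 2, $F(x)=\int e^{\mathrm i\langle s,x\rangle}d\mu(s)$, where $\mu$ has total variation at most $C$ and is supported in $\|s\|\le CL/b$. Set
$$F^\sharp(o)=\int e^{\mathrm i\langle s,o\rangle+\tau^2\|s\|^2/2}d\mu(s).$$
Then $\mathbb E[F^\sharp(o_U)\mid x]=F(x_U)$. The noises $\omega_i,\xi_i$ are independent of $(x_U,o_U)$, so $F^\sharp(o_U)$ and $o_iF^\sharp(o_U)$ are unbiased for the two expectations. Their variances are at most
$$CB^2\exp(C\tau^2L^2/b^2)\le\exp(CL^6\rho^2).$$

There are at most $e^{CL}$ expectations over all nodes, cubes and local actions. By Chebyshev's inequality, $\exp(L^7\rho^2)=\exp(L^{2K+11}H)$ rounds in total estimate all of them within $e^{-L\rho^2}$, with probability at least $1-e^{-2L}$.

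Substitute the estimates to obtain $\hat f_i(\cdot,a)$. Since $Z_v\ge e^{-C\rho^2}$ and $\|M^{-1}\|_{\infty\to\infty}\le2$, its Lagrange coefficients differ from those of $\mathcal Sf_i(\cdot,a)$ by at most $h^\nu/\sqrt A$. At root nodes, take $\mathcal S$ to be the identity and use sample means.

*Step 5: the residual.* Identify the span of $\Phi_i(\mathcal A_i')$ with a subspace of $\mathbb R^A$, and let $P$ project onto this span. With $e_a$ a coordinate vector, set
$$\psi_i(a)=\big(\tfrac12\Phi_i(a),\ \tfrac12e_a,\ *\big),\qquad r_i=2\Big(P(g_i-\mathcal Sg_i),\ \big(\mathcal Sf_i(\cdot,a)-\hat f_i(\cdot,a)\big)_{a},\ 0\Big).$$
The last coordinate of $\psi_i(a)$ is chosen to make it a unit vector. Steps 3 and 4 give all the claims. ∎

#### A.2.2 From the coarse model to a kernel

From now on, condition on a successful first stage. Let
$$V^\rho(a)=\mathbb E[x_m\mathbf 1\{|x|\le\rho\}\mid a].$$
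Define a vector $\theta=\theta(\mathcal X)$, of the same shape as $G$, by
$$\theta_{i,\mathbf j_{pa_i}}=\sqrt2\,r_i(z_i(\mathbf j)).$$
It does not depend on the action, and $\|\theta\|^2\le\kappa\le CL^{2K+1}H$ for every $\mathcal X$.

For a real or complex vector $\vartheta$, let $\mathcal E(\vartheta)=\exp(\vartheta^\top G-\vartheta^\top\vartheta/2)$. A Gaussian integral gives
$$\mathbb E_G|\mathcal E(\vartheta)|^2=e^{\|\vartheta\|^2}. \tag{10}$$

**Lemma 4.** For all $a\in\mathcal A'$, we have $V^\rho(a)=\langle Q_a,\mathcal E(\theta)\rangle$ and $\|Q_a\|\le8\rho$.

*Proof.* Given $\mathcal X$, weighting by $\mathcal E(\theta)$ shifts $G$ by $\theta$. Fix $\mathbf j$. By (3), the shifted variables $\mu_i(\mathbf j)$ are independent across $i$, with laws $N(f_i(z_i(\mathbf j),a_i),1/2)$. Since $\bar\phi*\bar\phi=\phi$,
$$\mathbb E_G[Q_a\mathcal E(\theta)]=\sum_{\mathbf j}x_{m,j_m}\prod_ic_{i,j_i}\,\phi\big(x_{i,j_i}-f_i(z_i(\mathbf j),a_i)\big).$$
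Each node's weighted points form an unbiased quadrature rule on $[-\rho,\rho]$, and these rules are independent. Averaging over $\mathcal X$ therefore gives $V^\rho(a)$.

For the norm, let $\Sigma_i(\mu)=\sum_jc_{i,j}\bar\phi(x_{i,j}-\mu)$. By Poisson summation, the lattice points contribute at most $1+2\sum_{n\ge1}e^{-\pi^2n^2L^2}\le1+1/m$.

The last point $x$ satisfies $|x|>L$, while $|\hat f_i|\le CB\le C\sqrt L$. Since $\bar\phi\le1$,
$$\mathbb E_G\bar\phi(x-\mu_i(\mathbf j))^2\le\phi(x-\hat f_i(z_i(\mathbf j),a_i))\le e^{-L^2/4}.$$
Consequently, for every $\mathcal X$ and $\mathbf j$,
$$\big(\mathbb E_G\Sigma_i(\mu_i(\mathbf j))^2\big)^{1/2}\le1+1/m+2\rho e^{-L^2/8}\le1+2/m.$$

Expand $\mathbb E_GQ_a^2$ as a sum over $\mathbf j,\mathbf j'$, and bound the two reward values by $\rho^2$. The remaining expectation factors over nodes. Sum over $(j_i,j_i')$ in the order $i=m,\dots,1$. Each step produces $\mathbb E_G[\Sigma_i(\mu_i(\mathbf j))\Sigma_i(\mu_i(\mathbf j'))]$, which is at most $(1+2/m)^2$ by Cauchy–Schwarz. Thus $\|Q_a\|\le e^2\rho$. ∎

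**Lemma 5.** There is a subspace $\mathcal U\subset L^2(\mathcal X,G)$, not depending on the residuals, such that
$$\log\dim\mathcal U\le CL^{2K+2}H,\qquad \|\Pi^\perp\mathcal E(\theta)\|\le e^{-6L}.$$

*Proof.* For $l\ge1$, divide each cube of Lemma 3 into $s^l$ parts per axis, where $s=\lceil Ch^{-\nu}\rceil$. Let $r_i^{[l]}$ equal, on each resulting cell, the value of $r_i$ at its centre. The Lipschitz bound gives $\|r_i-r_i^{[l]}\|\le\delta4^{-l}$. Put $r_i^{[0]}=0$.

The differences $r_i^{[l]}-r_i^{[l-1]}$ have norm at most $5\delta4^{-l}$. They induce a decomposition
$$\theta=\sum_{l\ge1}\theta^{(l)},\qquad\|\theta^{(l)}\|\le5\sqrt\kappa\,4^{-l}.$$
As a function of $\mathcal X$, the term $\theta^{(l)}$ lies in the known linear space $E_l$ induced by functions constant on level-$l$ cells. Its dimension is at most $m(2A+1)(C\rho s^l/h)^K\le D^l$, where $D=e^{CL}$.

For complex $|\lambda|<4$, write
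$$\theta(\lambda)=\sum_l\lambda^l\theta^{(l)},\qquad\mathcal E(\theta(\lambda))=\sum_{n\ge0}\lambda^nF_n.$$
On $|\lambda|=2$ we have $\|\theta(\lambda)\|\le5\sqrt\kappa$. Parseval's identity on this circle and (10) give $\sum_n4^n\|F_n\|^2\le e^{25\kappa}$. With $d=\lceil19\kappa+9L\rceil$, it follows that
$$\Big\|\mathcal E(\theta)-\sum_{n\le d}F_n\Big\|\le2^{-d}e^{13\kappa}\le e^{-6L}.$$

Let $\mathcal T_p$ be the $p$th derivative of $\mathcal E$ at $0$. It is a $p$-linear form whose coefficients are known polynomials in $G$. We have $F_0=1$ and
$$F_n=\sum_{p\ge1}\frac1{p!}\sum_{l_1+\dots+l_p=n}\mathcal T_p[\theta^{(l_1)},\dots,\theta^{(l_p)}].$$
There are $2^{n-1}$ compositions of $n$. Expanding each argument in a basis of its space $E_l$ places $F_n$ in a known subspace of dimension at most $(2D)^n$. Let $\mathcal U$ be the sum of these subspaces for $n\le d$. Then $\log\dim\mathcal U\le(d+1)\log(2D)\le CL^{2K+2}H$. ∎

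It matters that the error in Lemma 5 is small in Hilbert norm. An error that is only uniformly small over actions can be amplified by the square root of the information gain (Bogunovic and Krause, 2021).

#### A.2.3 Completing the proof

The kernel (5) has the feature map $\Psi(a)=(e^{\kappa/2}\Pi Q_a,\ e^{-6L}\Pi^\perp Q_a)$. By Lemma 4,
$$V^\rho(a)=\langle\Psi(a),w\rangle,\qquad w=\big(e^{-\kappa/2}\Pi\mathcal E(\theta),\ e^{6L}\Pi^\perp\mathcal E(\theta)\big).$$
Equation (10) and Lemma 5 give $\|w\|\le\sqrt2$. Moreover, $\rho^2=L^{2K+4}H$, so the sample size $n$ of Algorithm 1 satisfies
$$|V(a)-V^\rho(a)|\le(B+1)\sqrt{2m}\,e^{-(\rho-B)^2/4}\le n^{-1/2}. \tag{11}$$

Let $a^1,\dots,a^n$ be the actions in step 3. They do not depend on the rewards observed in that step. Let $\mathbf K$ be their kernel matrix, $\sigma_t^2$ the posterior variance, and $\bar\sigma=\max_a\sigma_n(a)$.

We use the identity $\log\det(I+\mathbf K)=\sum_t\log(1+\sigma_{t-1}^2(a^t))$ (Srinivas et al., 2010). The selection rule ensures $\sigma_{t-1}(a^t)\ge\bar\sigma$. Bounding the first part of (5) by its rank and the second by its trace gives
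$$n\log(1+\bar\sigma^2)\le\log\det(I+\mathbf K)\le\dim\mathcal U\cdot\log(1+64n\rho^2e^\kappa)+64n\rho^2e^{-12L}.$$
Our choice of $n$ and Lemma 5 yield $\bar\sigma\le e^{-4L}$.

The posterior mean at $a$ is $\hat V(a)=\sum_t\beta_to_m^t$, where $\beta=(I+\mathbf K)^{-1}(\hat k(a^t,a))_t$. Direct expansion gives
$$\sigma_n^2(a)=\Big\|\Psi(a)-\sum_t\beta_t\Psi(a^t)\Big\|^2+\|\beta\|^2.$$
With (11), this bounds the bias of $\hat V(a)$ by $(\sqrt2+1)\bar\sigma+n^{-1/2}$.

The errors $o_m^t-V(a^t)$ are independent, centred and sub-Gaussian with variance proxy $B^2+2$. Take a union bound over the at most $e^{CmL}$ actions in $\mathcal A'$. With probability at least $1-e^{-2L}$,
$$\max_{\mathcal A'}|\hat V-V|\le CB\sqrt{mL}\,\bar\sigma+n^{-1/2}\le\epsilon/16.$$

By (7), the action in step 4 is then $\epsilon/4$-optimal. Exploration lasts $T_0\le2\exp(L^{2K+11}H)$ rounds, so
$$\mathbb ER_T\le2BT_0+T\big(\epsilon/4+4Be^{-2L}\big).$$
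This is at most $\epsilon T$ for $T\ge4BT_0/\epsilon$. Substituting the definition of $L$ proves Theorem 1. ∎

### A.3 Proof of Theorem 2

We build a system with a secret $a^*\in\{0,1\}^k$ and $k$ messages arranged in a ring. Under the secret action, the messages multiply to $1$. If any coordinate is wrong, their signs are independent fair coins. Notation in this section is local.

Let $k\ge5$, to be chosen in Step 4. For a large constant $C_0$, set
$$W=2\sqrt k/\tau,\qquad\delta=W^{-\nu},\qquad\Lambda=\lceil C_0\log m\rceil.$$
Fix the following smooth functions, all with bounded derivatives:

- $\mathrm{sg}:\mathbb R\to[-1,1]$ is odd and equals the sign of $x$ for $|x|\ge1$.
- $\mathrm{cl}$ is odd, bounded, and the identity on $[-5,5]$.
- $\chi:\mathbb R\to[0,1]$ is even, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$.
- $b:\mathbb R\to[0,1]$ has period $1$. It vanishes within $1/16$ of the integers and equals $1$ at distance at least $1/8$ from them.

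Then $u(t)=b(t)(-1)^{\lfloor t\rfloor}$ and $v(t)=b(t)(-1)^{\lfloor t/2\rfloor}$ are smooth and $4$-periodic.

**Step 1: the graph.** Let $y\in[-1,1]$ be a function of at most three existing nodes. A *reader* for $y$ is the following subgraph.

1. It starts with $2^n$ nodes, each with mechanism $\delta y$, where $2\Lambda\le2^{n/2}\delta\le4\Lambda$.
2. A complete binary tree combines them, using the mechanism $\Lambda\,\mathrm{cl}\big((x+x')/(\sqrt2\Lambda)\big)$.
3. The top of the tree feeds a chain of $\Lambda$ nodes with mechanism $\Lambda\,\mathrm{sg}(x)$. The last node is the reader's output.

For each $j\in\mathbb Z/k\mathbb Z$, the graph contains:

- A root $U_j$ with mechanism $0$. Write $t_j=WU_j$.
- A *probe*, which is a reader for $\cos(2\pi t_j)$, with output $P_j$. Write $\alpha_j=(1+\mathrm{sg}(P_j))/2$.
- A *selector* $S_j$ with action $a_j\in[0,1]$ and mechanism $4\Lambda(4a_j+2\alpha_j+\alpha_{j+1})$.
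- A reader for the *message*
$$y_j=\sum_{d,\alpha,\alpha'\in\{0,1\}}\chi\Big(\frac{S_j}\Lambda-4(4d+2\alpha+\alpha')\Big)\;p_{j,d}\Big(t_j+\frac\alpha2\Big)\;u\Big(t_{j+1}+\frac{\alpha'}2\Big), \tag{12}$$
where $p_{j,d}=u$ if $d=a_j^*$, and $p_{j,d}=v$ otherwise.

At most one of the eight cutoffs in (12) is nonzero. A balanced binary tree with mechanism $\Lambda\,\mathrm{sg}(x)\,\mathrm{sg}(x')$ combines the outputs of the message readers. The reward's mechanism is $\mathrm{sg}$ of the top of this tree.

Only the selectors have actions, and we take $\Phi(a)=(1,a)/\sqrt2$ for them. The first layer of each reader has $l$th derivatives bounded by $C\delta W^l$, so its $\nu$-Hölder norm is at most $C$. All other mechanisms have norm at most $C\Lambda$. The in-degree is at most $3$. Provided there are at most $m$ nodes, the depth is at most $C\log m$.

**Step 2: the secret action has high reward.** In each reader, define the *accumulated noise* of a tree node to be the value it would take if $y=0$ and $\mathrm{cl}$ were the identity. It is a centred Gaussian with variance at most $n+1\le1+\log_2m$.

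Consider the event that all accumulated noises and all $\omega_i$ have size at most $\Lambda/2$, and that every chain contains a node of size at least $1$. Given its predecessors, a node lies in $(-1,1)$ with probability at most $0.7$. The event therefore has probability at least
$$1-4m\exp\Big(-\frac{\Lambda^2}{8(1+\log_2m)}\Big)-m\,0.7^\Lambda\ge0.9.$$

On this event, induction up each tree shows that $\mathrm{cl}$ acts as the identity. The top of the tree is thus within $\Lambda/2$ of $2^{n/2}\delta y$. Once a value of size at least $1$ enters a chain, later nodes keep its sign and have size at least $1$. Hence every reader's output has size at least $1$, and it has the sign of $y$ whenever $|y|\ge1/2$.

In particular, $\alpha_j\in\{0,1\}$. If $b(t_j)\neq1$, then $\cos(2\pi t_j)>1/2$, so $\alpha_j=1$. Likewise, $b(t_j+1/2)\ne1$ forces $\alpha_j=0$. In all cases, $b(t_j+\alpha_j/2)=1$.

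Under the action $a^*$, equation (12) now reads
$$y_j=u(t_j+\alpha_j/2)\,u(t_{j+1}+\alpha_{j+1}/2)\in\{\pm1\}.$$
The product around the ring is $1$, so the reward's mechanism equals $1$. Since that mechanism is always at least $-1$, we get $V(a^*)\ge0.8$.

**Step 3: the secret is hidden.** Given its measurement, $U_j$ is Gaussian with variance $\tau^2/(1+\tau^2)\ge\tau^2/2$. The $l$th Fourier coefficient of the conditional law of $t_j\bmod4$ therefore has modulus at most $e^{-\pi^2l^2k/4}$. This law is within $2e^{-2k}$ of uniform in total variation.

All other nodes depend on the roots only through the phases $t_j\bmod4$. Define the *ideal system* by drawing these phases independently and uniformly, independently of the roots' measurements. One round of the true system can be coupled to the ideal system, in all measurements and all non-root values, with failure probability at most $2ke^{-2k}\le2^{-k}$.

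Define the *null system* from the ideal one by replacing each $y_j$ with $|y_j|\varepsilon_j$, for fresh fair signs $\varepsilon_j$. Since $|u|=|v|=b$, the null system does not depend on $a^*$.

Call a round a *hit* if, for every $j$, a cutoff with $d=a_j^*$ is nonzero in (12). We claim that the ideal and null systems can be coupled to give the same measurements and non-root values in any round that is not a hit.

Condition on the roots' measurements, the fractional parts of the phases, and the probes and selectors with their measurements. These have the same law in both systems. They determine every $|y_j|$ and whether the round is a hit. Given them, the integers $\lfloor t_j\rfloor\bmod4$ are independent and uniform.

Put $e_j=(-1)^{\lfloor t_j\rfloor}$. Up to a factor fixed by the conditioning, the sign of a nonzero $y_j$ is

- $e_je_{j+1}$, if its active term has $d=a_j^*$;
- $e_j'e_{j+1}$ otherwise, where $e'_j=(-1)^{\lfloor(t_j+\alpha/2)/2\rfloor}$ for the active $\alpha$.

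All the $e_j$ and $e_j'$ are independent fair signs. Take a nonempty set of nonzero messages. If it contains one of the second kind, some $e_j'$ appears exactly once in the product of their signs. Otherwise, because the round is not a hit, the set is a proper part of the ring. Then some $e_j$ appears exactly once.

Every such product has mean zero, so the signs are independent and fair. The remaining nodes depend on the phases only through the messages. This proves the claim.

**Step 4: regret.** Draw $a^*$ uniformly, and run the algorithm on the true and null systems under these couplings. The null run is independent of $a^*$, and each of its rounds is a hit for at most one secret. The runs therefore differ with probability at most $2T2^{-k}$.

In the null system every action has expected reward zero. To see this, negate $\varepsilon_1$, the noises in the first message reader, and the noises on its path through the product tree. This preserves their joint law and negates the reward's mechanism.

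That mechanism lies in $[-1,1]$, so the true run has expected total reward at most $4T^22^{-k}$. For $T\le2^{k-5}$, Step 2 gives $\mathbb ER_T\ge T/2$ on average over $a^*$, and hence for some $a^*$.

The number of nodes is at most
$$Ck\Lambda^2\delta^{-2}\le Ck^{\nu+1}\tau^{-2\nu}\log^2m.$$
Choose $k=\lfloor c(\tau^{2\nu}m/\log^2m)^{1/(\nu+1)}\rfloor$ so that this is at most $m$, and pad with isolated nodes. After decreasing $c$ in (6), that condition implies $T\le2^{k-5}$. If $k<5$, the statement is vacuous.

**Step 5: Matérn mechanisms.** Take $\delta=W^{-\nu-5/2}$ instead. Multiply each mechanism by $\chi(U_j/W)$ for each root parent, by $\chi(x/(30\Lambda))$ for each other parent, and by $\chi(a_j)$ for its action.

A first-layer mechanism now has at most three inputs, support of volume at most $CW^2\Lambda$, and $l$th derivatives bounded by $C\delta W^l$. By interpolation between integer orders, its Sobolev norm of order at most $\nu+3/2$ is bounded by $C\delta W^{\nu+5/2}\sqrt\Lambda=C\sqrt\Lambda$. Every other mechanism has support of volume at most $C\Lambda^2$ and derivatives bounded by $C\Lambda$. Its norm is at most $C\Lambda^2$.

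The root cutoffs all equal $1$ except with probability $2ke^{-W^2/2}\le2^{-k}$ per round, so we omit them from the ideal and null systems. The other cutoffs equal $1$ on the event of Step 2. They are even, and they rescale a message only by a function of its selector. The arguments of Steps 3 and 4 are therefore preserved.

We obtain $V(a^*)\ge0.8-2^{1-k}$ and expected total reward at most $6T^22^{-k}$. This again gives regret at least $T/2$ for $T\le2^{k-5}$. In the node count, $\nu$ becomes $\nu+5/2$. ∎

### A.4 Proof of Theorem 3

**Step 1: parameters.** Let $\alpha=\epsilon/(16B\sqrt m)$. Under every action, Chebyshev's inequality gives $|z_i|\le B+4B\sqrt K/\alpha$ except with probability $\alpha^2/(16B^2)$.

Divide this box into at most $n_c\le(mB/\epsilon)^C$ cells, on each of which the difference of any two admissible mechanisms varies by at most $\alpha/4$. Set
$$p_0=\frac{\alpha^2}{8B^2n_c},\qquad\zeta=\frac{p_0\alpha^2}{100}.$$
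Run $P=\lceil16BmAn_c/\epsilon\rceil$ phases of $n=\lfloor T/P\rfloor$ rounds each.

**Step 2: the corrected loss.** Fix a phase with action $a$, and a node $i$. The loss
$$\mathcal L(\tilde f)=\mathbb E_{f,a}\big[\tilde f_i(z_i,a_i)^2-2x_i\tilde f_i(z_i,a_i)\big]$$
satisfies $\mathcal L(\tilde f)-\mathcal L(f)=\mathbb E_{f,a}(\tilde f_i-f_i)^2$.

By Assumption 3, $\tilde f_i(z,a_i)=\int e^{\mathrm i\langle s,z\rangle}\beta(s)\,dS_i(s)$ with $\|\beta\|_{L^2(S_i)}\le B$. Hence
$$\mathcal L(\tilde f)=\iint\beta(s)\beta(s')\,\mathbb E\big[e^{\mathrm i\langle s+s',z_i\rangle}\big]dS_i\,dS_i-2\int\beta(s)\,\mathbb E\big[x_ie^{\mathrm i\langle s,z_i\rangle}\big]dS_i.$$

Let $E_s=\exp(\mathrm i\langle s,o_{pa_i}\rangle+\tau^2\|s\|^2/2)$. For $\|s\|,\|s'\|\le W$, estimate the two expectations by the sample means of $E_{s+s'}$ and $o_iE_s$, which are unbiased. Use zero at other frequencies. Let $\hat{\mathcal L}$ be the real part of the resulting expression. Cauchy–Schwarz in $L^2(S_i)$ and $L^2(S_i\otimes S_i)$ gives
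$$\mathbb E\sup_{\tilde f}|\hat{\mathcal L}-\mathcal L|^2\le CB^4\big(e^{4\tau^2W^2}/n+S_i(\|s\|>W)\big).$$
Under the hypotheses, Markov's inequality and a union bound make this supremum at most $\zeta$ at all nodes in all phases, except with probability $\epsilon/(8B)$.

If $\tau=0$, the same accuracy is available without Assumption 3. Take a polynomially fine grid on a polynomially large box. For each grid cell, estimate its probability and the expectation of $x_i$ times its indicator. Admissible mechanisms are bounded and Lipschitz, so these polynomially many estimates approximate $\mathcal L$ uniformly.

When all estimates are accurate, $f$ is never discarded. Every survivor satisfies $\mathbb E_{f,a}(\tilde f_i-f_i)^2\le4\zeta$ for every node $i$ and every earlier action $a$.

**Step 3: counting bad phases.** Call a phase *bad* if its action satisfies $V(a)<\max_{\mathcal A'}V-\epsilon/4$. By optimism, the chosen model then has $V_{\tilde f}(a)-V(a)\ge\epsilon/8$. Lemma 1 gives a node $i$ with $\mathbb E_{f,a}(\tilde f_i-f_i)^2\ge\alpha^2$.

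Thus $|\tilde f_i-f_i|\ge\alpha/2$ with probability at least $3\alpha^2/(16B^2)$. Some cell of probability at least $p_0$ contains such a point, and $|\tilde f_i-f_i|\ge\alpha/4$ throughout that cell.

No earlier phase can have used the same local action $a_i$ while giving this cell probability at least $p_0$. In such a phase, the excess loss of $\tilde f$ would have been at least $p_0\alpha^2/16>4\zeta$. Each bad phase therefore uses a new triple of node, local action and cell. There are at most $mAn_c$ such triples.

Bad phases contribute at most $\epsilon/8$ to the average regret. By (7), the other phases contribute at most $3\epsilon/8$. Estimation failure contributes at most $\epsilon/4$, and so do the fewer than $P$ leftover rounds. The total is at most $\epsilon$. ∎
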